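# THE WORST-CASE GENERALIZATION COST OF ARBITRARY INITIALIZATION FOR TWO-LAYER RELU NETWORKS IN THE NTK REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis based on the neural tangent kernel (NTK) lets a two-layer ReLU network start from an arbitrary first layer of constant scale, at the price of a bound that contains the random initial output. We determine the worst-case cost of this output. We consider $n$ unit inputs in fixed dimension $d\ge3$, fixed random output signs, and a first layer of scale $\kappa$ that is drawn independently of the sample and trained to convergence in the NTK regime. For every initialization law and input distribution, the initial output adds $O(\kappa^2n^{-1/(d-1)})$ to the expected squared test error. This order is attained when the input is a normalized Gaussian vector whose first coordinate is erased with probability one half. For every large $n$ and $1/n\le\kappa\le1$, we construct an initialization from which gradient descent at polynomial width incurs this error with high probability, for any bounded labels. On the same inputs, isotropic Gaussian initialization costs only $\tilde O(\kappa^2n^{-3/(d-1)})$. Hence, for $d\ge4$, an $O(n^{-1/2})$ guarantee that is uniform over initializations requires the scale to decrease with $n$.

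## 1 INTRODUCTION

An over-parameterized network can fit its training set in many ways, and the fit selected by gradient descent (GD) depends on the starting point. The NTK (Jacot et al., 2018) makes this dependence explicit: a wide network keeps its initial function and adds a kernel interpolant of the initial residual. Arora et al. (2019) made the initial function negligible by shrinking the initialization scale as the sample grows. They obtained a generalization bound in terms of a complexity measure of data (CMD).

The starting point of this paper is the work of Anonymous (n.d.), which proposes two extensions:

- (a) (Constant scale) The labels $\mathbf y$ in the CMD are replaced by the initial residual $\mathbf y-\mathbf u(0)$, and the scale is kept constant. The *revised CMD* is $O(n^{-1/2})$ if this residual is the restriction of a suitable fixed polynomial.
- (b) (Arbitrary initialization) The first layer need not be Gaussian, and only the output signs remain random.

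Since $\mathbf u(0)$ is random, (a) and (b) leave open how fast the error decays and whether a better bound could give a better rate. We show that the worst-case error caused by the initial output is

$$\Theta\big(\kappa^2n^{-1/(d-1)}\big). \tag{1}$$

On the inputs used for the lower bound, Gaussian initialization has an exponent at least three times as large. Our example also keeps the revised CMD above a constant multiple of $\kappa$, so that bound does not tend to zero.

The slow rate is created by training. The initial function is a sum of continuous kinks. If the neurons form clusters, then fitting the samples whose first feature is zero cancels almost all of each cluster's net weight, except for its first coordinate. This turns the kinks into jumps, and the other samples are too few to remove them.

The error induced by the initial output was identified by Zhang et al. (2020). For Gaussian weights and $D$-dimensional data, Velikanov & Yarotsky (2021) derived its decay $t^{-3/(D+1)}$ in training time under the population loss. Chen et al. (2024) showed that it causes a curse of dimensionality in noisy regression, also for Gaussian weights. Our example has a number of clusters proportional to $n$, which is the regime of double descent (d'Ascoli et al., 2020). To our knowledge, the worst-case rate over initializations has not been determined before.

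**Notations.** We fix $d\ge3$ and write $D=d-1$. The uniform probability measure on the sphere $S^{d-1}$ is $\tau$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. The positive constants $c,C,A,n_0$ depend only on $d$ and on the parameter $\Lambda$ introduced below. The values of $c$ and $C$ may change between occurrences.

## 2 NTK-BASED UPPER BOUNDS ON THE COST OF INITIALIZATION

We describe the setting in Section 2.1, and treat arbitrary and Gaussian initialization in Sections 2.2 and 2.3.

### 2.1 PRELIMINARY: THE TRAINED NETWORK AND THE REVISED CMD

With $\sigma(t)=\max(t,0)$, the network is

$$f_{\mathbf W}(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r\cdot x).$$

The $a_r$ are independent uniform signs and stay fixed. Independently of them, the initial weights are i.i.d. from a law $\mu$ on $\mathbb R^d\setminus\{0\}$. We say that $\mu$ has *scale at most $\kappa$* if

$$\mathbb E\big[\|w\|^2\,\big|\,w/\|w\|\big]\le\kappa^2 .$$

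This covers $\mathcal N(0,\kappa^2I/d)$ and every law on the punctured ball of radius $\kappa$.

The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from a law $\nu$ on $S^{d-1}$. The training set $(X,\mathbf y)$ is independent of the initialization. We run GD on $\frac12\sum_i(y_i-f_{\mathbf W}(x_i))^2$ with step size $0<\eta\le1/n$. Let $f_0$ be the initial network, $\mathbf u(0)=f_0(X)$, and $f_\infty$ the limit of GD. The tangent kernel is

$$K(x,x')=(x\cdot x')\,\mu\{w:\ w\cdot x\ge0,\ w\cdot x'\ge0\}.$$

Its Gram matrix is $\mathbf H$, and $\lambda=\lambda_{\min}(\mathbf H)$. Replacing $\mu$ by the empirical law of the initial weights gives $K_m$ and $\mathbf H(0)$. For one output, the leading term in Theorem 3.1 of Anonymous (n.d.) is

$$\mathrm{CMD}=\sqrt{(\mathbf y-\mathbf u(0))^\top\mathbf H(0)^{-1}(\mathbf y-\mathbf u(0))/n}.$$

The NTK predictor is

$$\hat f(x)=f_0(x)+\mathbf p(x)^\top(\mathbf y-\mathbf u(0)),\qquad \mathbf p(x)=\mathbf H^{+}K(X,x),$$

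where $\mathbf H^+$ is the pseudo-inverse. It describes wide networks under an anti-concentration condition on $\pi(R):=(\mu\otimes\nu)\{|w\cdot x|\le R\}$.

**Proposition 2.1.** *Suppose that $\mu$ has finite scale, $\pi(0)=0$, and $\lambda>0$ almost surely. For fixed $n$ and $m\to\infty$, GD converges to zero training loss with probability tending to one, and $\|f_\infty-\hat f\|_\nu\to0$ in probability.*

**Remark.** A small scale therefore does not obstruct optimization at large width. This agrees with Arora et al. (2019) and conflicts with Theorem 2.3 of Anonymous (n.d.). Lemma 4 of that paper averages over the signs as if the trained weights did not depend on them. Our proofs use none of that paper's results.

Because $f_0$ has mean zero, every target $f^*\in L^2(\nu)$ satisfies

$$\mathbb E\|\hat f-f^*\|_\nu^2=\mathbb E\|\mathbf p^\top\mathbf y-f^*\|_\nu^2+\underbrace{\mathbb E\|f_0-\mathbf p^\top\mathbf u(0)\|_\nu^2}_{\text{initialization error }\mathcal I_n(\mu,\nu)}. \tag{2}$$

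The initialization error depends neither on the labels nor on $m$.

### 2.2 UPPER BOUND FOR ARBITRARY INITIALIZATION

**Theorem 2.1.** *For every $\nu$ and every $\mu$ of scale at most $\kappa$,*

$$\mathcal I_n(\mu,\nu)\le C\kappa^2n^{-1/(d-1)}.$$

*If moreover $y_i=f^*(x_i)$, where $f^*$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $K$, then*

$$\mathbb E\|\hat f-f^*\|_\nu^2\le\frac{4B^2\log(n+1)}n+C\kappa^2n^{-1/(d-1)}.$$

The first term is a fast rate of a familiar kind (Srebro et al., 2010). The proof uses only the mean and covariance of $f_0$. It therefore also covers a deterministic first layer, with $\mu$ its empirical law.

### 2.3 UPPER BOUND FOR GAUSSIAN INITIALIZATION

**Theorem 2.2.** *Suppose that $\mu$ is rotation invariant with scale at most $\kappa$, and that $\nu\ge\tau/(2\Lambda)$ for some $\Lambda\ge1$. Then, for $n\ge2$,*

$$\mathcal I_n(\mu,\nu)\le C\kappa^2(\log n)^{2/(d-1)}\,n^{-3/(d-1)}.$$

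No upper bound on $\nu$ is required, so this theorem applies to the inputs of the next section.

## 3 A MATCHING LOWER BOUND UNDER ARBITRARY INITIALIZATION

### 3.1 PROBLEM SETUP

Write $x=(x^{(1)},\xi)\in\mathbb R\times\mathbb R^D$. Let $\tau_0$ be the uniform law on the equator $\{x^{(1)}=0\}$, and put $\nu^*=(\tau+\tau_0)/2$. To sample from $\nu^*$, erase the first coordinate of a standard Gaussian vector with probability $1/2$ and normalize.

**Condition 1** (One feature is often zero)**.** *For some $\Lambda\ge1$, we have $\Lambda^{-1}\nu^*\le\nu\le\Lambda\nu^*$.*

Our initialization places almost all of its mass on $M=\Theta(n)$ vectors

$$\bar w_r=\tfrac\kappa2\,(1,-\varepsilon g_r),\qquad g_r\in\mathbb R^D,\quad \tfrac12\le\|g_r\|\le1, \tag{3}$$

where $\varepsilon\in(0,1]$ is a small constant. The remaining mass is spread uniformly over a sphere, which makes $\mathbf H$ invertible.

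### 3.2 LOWER BOUNDS ON THE GENERALIZATION ERROR AND THE REVISED CMD

**Theorem 3.1.** *Suppose that Condition 1 holds, $n\ge n_0$, and $1/n\le\kappa\le1$. There is a law $\mu$ on the ball of radius $\kappa$, depending only on $(d,\Lambda,n,\kappa)$, with the following property. For every width $m\ge n^{A}$, all labels in $[-1,1]$, and every $f^*\in L^2(\nu)$, with probability at least $1-C/n$, we have $\lambda_{\min}(\mathbf H(0))\ge n^{-A}$, GD converges to zero training loss, and*

$$\|f_\infty-f^*\|_\nu^2\ge c\,\kappa^2n^{-1/(d-1)},\qquad \mathrm{CMD}\ge c\,\kappa .$$

This is a statement about the nonlinear network. It applies even when all labels and the target are zero.

**Remark.** The initial function is not itself this hard to remove. It satisfies $\mathbb E|f_0(x)-f_0(x')|^2\le\kappa^2\|x-x'\|^2$. Under Condition 1, subtracting its value at the nearest training input leaves an error of only $O(\kappa^2n^{-2/(d-1)})$.

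The law in Theorem 3.1 depends on $n$. A single law comes arbitrarily close to the same rate along a subsequence.

**Theorem 3.2.** *Suppose that Condition 1 holds, and let $\gamma_n\to0$ be any positive sequence. There are a law $\mu$ on the unit ball and infinitely many $n$ with the following property. For all sufficiently large $m$, all labels in $[-1,1]$, and every $f^*\in L^2(\nu)$, with probability at least $1-C/n$, GD converges to zero training loss and*

$$\|f_\infty-f^*\|_\nu^2\ge\gamma_n\,n^{-1/(d-1)},\qquad\mathrm{CMD}\ge c .$$

### 3.3 CONSEQUENCES FOR THE SCALE AND THE NTK REGULARIZER

**Corollary 3.1.** *For $n\ge n_0$ and $\kappa>0$, the supremum of $\mathcal I_n(\mu,\nu)$ over all $\nu$ and all $\mu$ of scale at most $\kappa$ is $\Theta(\kappa^2n^{-1/(d-1)})$.*

*Now fix $B$ and consider noiseless targets of RKHS norm at most $B$. The bound $\mathbb E\|\hat f-f^*\|_\nu^2=O(n^{-1/2})$ holds uniformly over these targets, all $\nu$, and all $\mu$ of scale at most $\kappa_n$ if and only if*

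$$\kappa_n=O\Big(n^{-\frac{d-3}{4(d-1)}}\Big).$$

Thus, among dimensions $d\ge3$, constant scale and arbitrary initialization are compatible with a uniform $O(n^{-1/2})$ rate only for $d=3$.

**Remark.** Anonymous (n.d.) also trains with the revised CMD as a regularizer, keeping the Gram matrix frozen. That objective depends only on the training outputs. In the kernel model its gradient iterates therefore stay in $f_0+\operatorname{span}\{K(x_i,\cdot)\}$, where $\hat f$ is the only interpolant. If such training reaches zero error, the regularizer does not change Eq. 1.

## 4 CONCLUSION

We determined the worst-case generalization cost of arbitrary data-independent initialization for two-layer ReLU networks trained to convergence in the NTK regime, together with the scale needed to offset it. The constants and the exponent of the polynomial width depend on $d$ and are not optimized. The lower bound uses a feature that vanishes with positive probability. We leave open the worst-case rates for inputs with bounded density and for optimally stopped GD.

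## REFERENCES

- Anonymous. Revised NTK analysis of optimization and generalization with its extensions to arbitrary initialization. Manuscript under double-blind review, n.d.
- S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. In *ICML*, 2019.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.
- C. Baiocchi, V. Komornik, and P. Loreti. Ingham type theorems and applications to control theory. *Bollettino dell'Unione Matematica Italiana*, 1999.
- G. Chen, Y. Li, and Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. In *NeurIPS*, 2024.
- S. d'Ascoli, M. Refinetti, G. Biroli, and F. Krzakala. Double trouble in double descent: Bias and variance(s) in the lazy regime. In *ICML*, 2020.
- S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. In *ICLR*, 2019.
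- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.
- T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.
- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. *arXiv:1902.04674*, 2019.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
- M. Velikanov and D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. *arXiv:2105.00507*, 2021.
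- Y. Zhang, Z.-Q. J. Xu, T. Luo, and Z. Ma. A type of generalization error induced by initialization in deep neural networks. In *Mathematical and Scientific Machine Learning*, 2020.

# APPENDIX

## A PROOFS OF SECTION 2

### A.1 ADDITIONAL DEFINITIONS

In $\mathcal H=L^2(\mu;\mathbb R^d)$, define the features $z_x(w)=\mathbb 1\{w\cdot x\ge0\}\,x$. Then $K(x,x')=\langle z_x,z_{x'}\rangle$ and $\|z_x\|\le1$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{z_{x_i}\}$, and let $Q=I-P$. Then $Qz_x=z_x-\sum_ip_i(x)z_{x_i}$. Since $\sigma(w\cdot x)=w\cdot z_x(w)$, the initial weights satisfy

$$f_0(x)-\mathbf p(x)^\top\mathbf u(0)=\frac1{\sqrt m}\sum_{r=1}^ma_r\;w_r\cdot(Qz_x)(w_r). \tag{4}$$

The field $Qz_x$ depends only on the direction of $w$. Hence, with an independent test point $x\sim\nu$,

$$\mathcal I_n(\mu,\nu)=\mathbb E\int\big(w\cdot(Qz_x)(w)\big)^2d\mu(w)\le\kappa^2\,\mathbb E\|Qz_x\|^2. \tag{5}$$

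### A.2 PROOF OF PROPOSITION 2.1

We prove a quantitative version, following the induction of Du et al. (2019). For $R>0$, let $\beta(x)$ be the fraction of initial weights with $|w_r\cdot x|\le R$. Put

$$\zeta^2=\|\mathbf H(0)-\mathbf H\|_F^2+\sum_i\|(K_m-K)(x_i,\cdot)\|_\nu^2+n\sum_i\beta(x_i)+n\int\beta\,d\nu .$$

Each value of $K_m$ is an average of $m$ i.i.d. variables in $[-1,1]$, so

$$\mathbb E\zeta^2\le2n^2\big(1/m+\pi(R)\big). \tag{6}$$

Let $\Delta(k)$ be the training residual at step $k$, so that $\Delta(0)=\mathbf y-\mathbf u(0)$.

**Lemma 1.** *Suppose that $\lambda>0$, $6\zeta\le\lambda$, and $2\|\Delta(0)\|\sqrt{n/m}\le\lambda R$. Then $\mathbf H/2\preceq\mathbf H(0)\preceq2\mathbf H$, GD converges, and*

$$\|\Delta(k)\|\le(1-\eta\lambda/2)^k\|\Delta(0)\|,\qquad\|f_\infty-\hat f\|_\nu\le12\,\zeta\lambda^{-3/2}\|\Delta(0)\| .$$

*Proof.* The first claim follows from $\|\mathbf H(0)-\mathbf H\|\le\zeta$.

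Let $\mathbf Z(k)\in\mathbb R^{md\times n}$ be the Jacobian, so that $\mathbf W(k+1)-\mathbf W(k)=\eta\mathbf Z(k)\Delta(k)$. Put $\rho=2\|\Delta(0)\|/\lambda$, and assume the residual bound through step $k$. Through step $k+1$, each neuron then moves by at most $\rho\sqrt{n/m}\le R$.

The difference quotients of $\sigma$ lie in $[0,1]$. Hence

$$\Delta(k+1)=\big(I-\eta\tilde{\mathbf Z}(k)^\top\mathbf Z(k)\big)\Delta(k),$$

where $\tilde{\mathbf Z}(k)$ is the Jacobian with its activation indicators replaced by these quotients. Both matrices have norm at most $\sqrt n$. Both agree with $\mathbf Z(0)$ in every block $(r,i)$ with $|w_r(0)\cdot x_i|>R$, so both are within $\zeta/\sqrt n$ of $\mathbf Z(0)$. Therefore $\|\tilde{\mathbf Z}(k)^\top\mathbf Z(k)-\mathbf H\|\le3\zeta\le\lambda/2$. Since $\|I-\eta\mathbf H\|\le1-\eta\lambda$, the induction closes and the weights converge.

Let $\mathbf q=\eta\sum_k\Delta(k)$, so that $\|\mathbf q\|\le\rho$. Summing the two recursions gives

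$$\|\Delta(0)-\mathbf H\mathbf q\|\le3\zeta\rho,\qquad\|\mathbf W(\infty)-\mathbf W(0)-\mathbf Z(0)\mathbf q\|\le\zeta\rho .$$

The linearization error at a test point $x$ is at most $\sqrt{\beta(x)}\,\|\mathbf W(\infty)-\mathbf W(0)\|\le\rho\sqrt{n\beta(x)}$. Replacing $K_m$ by $K$ costs at most $\zeta\rho$ in $L^2(\nu)$. Thus

$$\|f_\infty-f_0-K(\cdot,X)\mathbf q\|_\nu\le3\zeta\rho .$$

Finally, $\hat f-f_0-K(\cdot,X)\mathbf q=\mathbf p^\top(\Delta(0)-\mathbf H\mathbf q)$. From $\mathbf p(x)^\top\mathbf H\mathbf p(x)=\|Pz_x\|^2\le1$ we get $\|\mathbf p(x)\|\le\lambda^{-1/2}$. As $\lambda\le1$, the total error is at most $6\zeta\rho\lambda^{-1/2}$. □

*Proof of Proposition 2.1.* Take $R=m^{-1/4}$. By Eq. 6, $\zeta\to0$ in probability. Also $\mathbb E\|\mathbf u(0)\|^2\le n\kappa^2$, so $\|\Delta(0)\|$ is bounded in probability. Now apply Lemma 1. □

### A.3 PROOF OF THEOREM 2.1

We first prove two lemmas.

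**Lemma 2.** *For all $\mu$ and $\nu$, we have $\mathbb E\|Qz_x\|^2\le Cn^{-1/D}$.*

*Proof.* Let $\varrho(x,x')$ be the mass that $(\mu+\tau)/2$ gives to the weights whose activations at $x$ and $x'$ differ. The $\tau$-mass of this set is proportional to the angle between $x$ and $x'$. Hence $\|z_x-z_{x'}\|^2\le C\varrho(x,x')$.

We use the packing lemma of Haussler (1995), in the form of Matoušek (1999, Lemma 5.14). If a set system has $O(j^D)$ traces on any $j$ points, with $D>1$, then every subfamily whose pairwise symmetric differences have measure greater than $t$ has $O(t^{-D})$ members. The version for a general probability measure follows from the finite version by sampling.

Any $j$ hyperplanes through the origin cut $\mathbb R^d$ into $O(j^D)$ faces, so the lemma applies to the sets $\{w:w\cdot x\ge0\}$. For $0<t\le1$, a maximal packing gives a partition of the sphere into at most $Ct^{-D}$ cells $U$ of $\varrho$-diameter at most $t$. Therefore

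$$\mathbb P\big(\min_i\varrho(x,x_i)>t\big)\le\sum_U\nu(U)(1-\nu(U))^n\le Ct^{-D}/n .$$

Since $D\ge2$, integrating $\min(1,Ct^{-D}/n)$ gives $\mathbb E\min_i\varrho(x,x_i)\le Cn^{-1/D}$. It remains to use $\|Qz_x\|\le\min_i\|z_x-z_{x_i}\|$. □

The next lemma combines offset symmetrization (Liang et al., 2015) with a matrix moment bound.

**Lemma 3.** *Let $v,v_1,\dots,v_n$ be i.i.d. in a separable Hilbert space, with $\|v\|^2\le L$. Put*

$$\omega=\sup\{\mathbb E_v\langle\theta,v\rangle^2:\ \|\theta\|\le1,\ \theta\perp v_1,\dots,v_n\}.$$

*Then $\mathbb E\exp(n\omega/(4L))\le n+1$.*

*Proof.* Let $G_i=v_i\otimes v_i/L$, and let $G_i'$ be independent copies. The function $\Psi(G)=\sup_{\|\theta\|\le1}\langle\theta,G\theta\rangle$ is convex and positively homogeneous, and

$$n\omega/L\le\Psi\Big(\sum_i(\mathbb EG_i-3G_i)\Big).$$

By Jensen's inequality, replacing $\mathbb EG_i$ by $G_i'$ can only increase the exponential moment. For independent uniform signs $\epsilon_i$, the operator $G_i'-3G_i$ has the same law as $(2\epsilon_i-1)G_i'+(-2\epsilon_i-1)G_i$. Convexity now gives

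$$\mathbb Ee^{n\omega/(4L)}\le\mathbb E\exp\Psi\Big(\sum_i(\epsilon_i-\tfrac12)G_i\Big)\le1+\mathbb E\operatorname{tr}\exp\Big(\sum_i(\epsilon_i-\tfrac12)G_i\Big),$$

where the trace is taken on the span of the $v_i$.

For a fixed symmetric matrix $S$ and a random symmetric matrix $Y$, we have $\mathbb E\operatorname{tr}e^{S+Y}\le\operatorname{tr}e^{S+\log\mathbb Ee^Y}$ (Tropp, 2012, Corollary 3.3). Apply this to each sign in turn, conditionally on the $v_i$. Since $\log\cosh G_i\preceq G_i^2/2\preceq G_i/2$, the expected trace is at most $n$. □

*Proof of Theorem 2.1.* The first claim follows from Eq. 5 and Lemma 2. For the second, write $f^*(x)=\langle\theta^*,z_x\rangle$ with $\|\theta^*\|\le B$. Then $f^*(x)-\mathbf p(x)^\top\mathbf y=\langle Q\theta^*,z_x\rangle$. By Lemma 3 with $v=z_x$ and Jensen's inequality, the first term of Eq. 2 is at most $B^2\mathbb E\omega\le4B^2\log(n+1)/n$. □

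### A.4 PROOF OF THEOREM 2.2

The argument is in the spirit of Aubin–Nitsche duality. Let $h_\ell$ and $s_\ell$ be the eigenvalues, on spherical harmonics of degree $\ell$, of the kernels $K$ and $\int\sigma(w\cdot x)\sigma(w\cdot x')\,d\tau(w)$. By Bach (2017, Appendix D), $s_\ell=0$ for odd $\ell\ge3$, and $s_\ell=\Theta((1+\ell)^{-d-2})$ otherwise.

The feature $z_x$ is the gradient in $w$ of $\sigma(w\cdot x)$. Splitting it into radial and tangential parts gives $h_\ell=(1+\ell(\ell+d-2))s_\ell$. Consequently,

$$h_\ell\le C(1+\ell)^{-d},\qquad s_\ell\le Ch_\ell^{1+2/d}.$$

Let $\Gamma=\int z_x\otimes z_x\,d\tau(x)$, and for $t>0$ let $v_x=(\Gamma+t)^{-1/2}z_x$. By rotation invariance, $\|v_x\|^2$ does not depend on $x$. It therefore equals its average, which is

$$\operatorname{tr}\,\Gamma(\Gamma+t)^{-1}\le C\sum_\ell(1+\ell)^{d-2}\min\big(1,(1+\ell)^{-d}/t\big)\le Ct^{-D/d}.$$

Take $t=(C'\log n/n)^{d/D}$ with a large constant $C'$. Lemma 3, applied to $v_x$ with $x\sim\nu$, gives $\omega\le1/(4\Lambda)$ with probability at least $1-n^{-2}$.

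If $\theta$ is orthogonal to the training features, then $(\Gamma+t)^{1/2}\theta$ is orthogonal to every $v_{x_i}$. On the above event, it follows that

$$\langle\theta,\Gamma\theta\rangle\le2\Lambda\int\langle\theta,z_x\rangle^2d\nu\le\tfrac12\langle\theta,(\Gamma+t)\theta\rangle,$$

and so $\langle\theta,\Gamma\theta\rangle\le t\|\theta\|^2$.

Now take $\theta=Qz_x$. Let $q_\ell$ be the squared norm of the degree-$\ell$ component of the signed measure $\delta_x-\sum_ip_i(x)\delta_{x_i}$. Then $\|\theta\|^2=\sum h_\ell q_\ell$ and $\langle\theta,\Gamma\theta\rangle=\sum h_\ell^2q_\ell$. By Hölder's inequality,

$$\int(w\cdot\theta(w))^2d\mu\le\kappa^2\sum s_\ell q_\ell\le C\kappa^2\Big(\sum h_\ell^2q_\ell\Big)^{2/d}\Big(\sum h_\ell q_\ell\Big)^{1-2/d}\le C\kappa^2t^{2/d}\|\theta\|^2 .$$

Outside the event, the left side is at most $\kappa^2$. Eq. 5 and Lemma 2 complete the proof. □

## B PROOFS OF SECTION 3

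### B.1 TECHNICAL LEMMAS

Fix a unit vector $e\in\mathbb R^D$, and let $B_0$ be the ball of radius $1/4$ centered at $3e/4$. It lies in the shell $\{1/2\le\|g\|\le1\}$. We identify the equator with $S^{D-1}$. On the weights in Eq. 3, the feature of an equator point $\xi$ is

$$\phi_\xi=\big(\mathbb 1\{g_r\cdot\xi\le0\}\,\xi\big)_{r\le M}\in(\mathbb R^D)^M .$$

We write $|\cdot|$ for the unweighted Euclidean norm on this space, and $P_N$ for the orthogonal projection onto a subspace $N$.

The first lemma chooses the $g_r$. Its second part shows that equator samples keep supplying new directions until few remain.

**Lemma 4.** *There is $c_0=c_0(d)\in(0,1)$ with the following property. For every $\delta\in(0,1)$ there is $q=q(d,\delta)\in(0,1)$ such that, for all large $M$, independent uniform points $g_1,\dots,g_M$ in the shell satisfy both statements below with probability at least $1/2$.*

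*(i) There is an index set $I$ with $|I|\ge c_0M+1$ whose points lie in $B_0$ at mutual distances at least $M^{-1/D}$.*

*(ii) Every subspace $N\subseteq(\mathbb R^D)^M$ with $\dim N\ge\delta M$ satisfies $\tau_0\{\xi:|P_N\phi_\xi|\ge q/M\}\ge q$.*

*Proof.* (i) The ball $B_0$ contains at least $cM$ cubes of side $M^{-1/D}$ at mutual distances at least $M^{-1/D}$. Each cube is occupied with probability at least a positive constant. Changing one point changes the number of occupied cubes by at most one, so this number has variance at most $M$ by the Efron–Stein inequality. By Chebyshev's inequality, (i) holds for a suitable $c_0$ with probability tending to one.

(ii) Put $t=\delta/(640D^2)$. Consider a fixed plane in $\mathbb R^D$, and normalize its unit circle to have length one. The hyperplanes $g_r^\perp$ meet the circle in $M$ independent uniform antipodal pairs, which cut it into $2M$ arcs.

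Call an arc *short* if its length is below $t/M$. The expected number of short arcs is at most $4tM$. Call the plane *good* if it has $2M$ distinct crossing points and at most $\delta M/(8D)$ short arcs. By Markov's inequality, it fails to be good with probability at most $32Dt/\delta$.

Let $u_1,\dots,u_D$ be a uniformly random orthonormal basis, and let $\Pi_j=\operatorname{span}(u_j,u_{j+1})$ for $j<D$. All these planes are good with probability at least $19/20$. Hence, with probability at least $9/10$ over the $g_r$, they are all good for at least half of the bases. Fix such points, such a basis, and a subspace $N$.

Let $\iota_r$ embed $\mathbb R^D$ as the $r$-th block. Since $\dim N=\sum_{r,j}|P_N\iota_ru_j|^2$, some plane $\Pi=\Pi_j$ satisfies

$$\sum_r\big\|P_N\iota_r|_\Pi\big\|_F^2\ge\delta M/D .$$

Each summand is at most $2$. So at least $\delta M/(4D)$ summands are at least $\delta/(2D)$, and the corresponding maps have operator norm at least $\frac12\sqrt{\delta/D}$.

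On each arc $U$ in $\Pi$, we have $P_N\phi_\xi=L_U\xi$, where $L_U$ is the sum of $P_N\iota_r|_\Pi$ over the indices $r$ active on $U$. Across a crossing point of $g_r^\perp$, this map changes by $\pm P_N\iota_r|_\Pi$. For each index just found, both of its crossing points therefore border an arc with $\|L_U\|\ge\frac14\sqrt{\delta/D}$. Each arc is counted at most twice. Thus there are at least $\delta M/(4D)$ such arcs, and at least $\delta M/(8D)$ of them are not short.

For any linear map $L$ on $\Pi$, the part of the circle where $|L\xi|<s\|L\|$ has length at most $s$. Take $s=t/(2M)$ on each of the arcs that are not short. We find that

$$|P_N\phi_\xi|\ge\frac{t\sqrt{\delta/D}}{8M}$$

on a subset of the circle of length at least $\delta t/(16D)$.

For each $j$, the uniform measure on the circle of $\Pi_j$ averages to $\tau_0$ over the basis. Summing over $j$ and averaging proves (ii) with $q=\delta t/(32D^2)$. □

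The second lemma shows that jumps along separated hyperplanes cannot cancel.

**Lemma 5.** *Let $g_r\in B_0$, $r\in I$, have mutual distances at least $h$. If $\sum_rb_r=0$ and $0<\varepsilon\le1$, then*

$$\int\Big(x^{(1)}\sum_{r\in I}b_r\mathbb 1\{x^{(1)}\ge\varepsilon g_r\cdot\xi\}\Big)^2d\tau(x)\ge c\,\varepsilon^3h\sum_rb_r^2,$$

*where $c$ depends only on $d$.*

*Proof.* Put $\hat b(\upsilon)=\sum_rb_r\exp(-\mathrm i\,\upsilon\cdot g_r)$. We first prove an Ingham inequality by the method of Baiocchi et al. (1999). Fix a smooth function $\varphi$ supported in the open ball of radius $1/2$ in $\mathbb R^D$, with $\|\varphi\|_2=1$. Set $R_0^2=1+\|\nabla\varphi\|_2^2$.

The summands of $\psi=\sum_rb_r\varphi(\cdot-g_r/h)$ have disjoint supports. By Plancherel's theorem, also for complex $b_r$,

$$\sum_r|b_r|^2=R_0^2\|\psi\|_2^2-\|\nabla\psi\|_2^2\le C\int_{\|\upsilon\|\le R_0}|\hat b(\upsilon/h)|^2d\upsilon .$$

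Multiplying the $b_r$ by suitable phases translates $\hat b$. Hence every ball $B'$ of radius $R_0/h$ satisfies

$$\int_{B'}|\hat b|^2\ge c\,h^{-D}\sum_rb_r^2. \tag{7}$$

Write $x=(\varepsilon t,u)/\sqrt{1+\varepsilon^2t^2}$ with $t\in\mathbb R$ and $u\in S^{D-1}$. In these coordinates, $d\tau=c\,\varepsilon(1+\varepsilon^2t^2)^{-d/2}\,dt\,du$. The sum of indicators becomes $\Phi(t,u)=\sum_rb_r\mathbb 1\{t\ge g_r\cdot u\}$.

If $u\cdot e\ge1/2$, then every $g_r\cdot u$ lies in $[1/8,1]$. Since $\sum_rb_r=0$, the function $\Phi(\cdot,u)$ is supported in this interval, where $(x^{(1)})^2\ge\varepsilon^2/128$. Its Fourier transform at $s$ is $\hat b(su)/(\mathrm is)$. By Plancherel's theorem and polar coordinates, the integral in the lemma is at least

$$c\,\varepsilon^3\int_{u\cdot e\ge1/2}\int_{\mathbb R}\Phi(t,u)^2\,dt\,du\ \ge\ c\,\varepsilon^3\int_{\upsilon\cdot e\ge\|\upsilon\|/2}\frac{|\hat b(\upsilon)|^2}{\|\upsilon\|^{D+1}}\,d\upsilon .$$

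The cone of integration contains the ball of radius $R_0/h$ centered at $2R_0e/h$. On this ball $\|\upsilon\|\le3R_0/h$, so Eq. 7 gives the claim. □

The third lemma converts a bound on singular values into a bound in probability at finite width.

**Lemma 6.** *Let $F$ map weights into a Hilbert space, with $\|F(w)\|\le L$, and put $Tb=\int bF\,d\mu$. Suppose that $\|Tb\|^2\ge s\|b\|^2$ on a $j$-dimensional subspace of $L^2(\mu)$, and that $m\ge L^2/s$. Then, for every fixed vector $y_0$,*

$$\mathbb P\Big(\Big\|\frac1{\sqrt m}\sum_ra_rF(w_r)-y_0\Big\|^2<\frac{js}4\Big)\le\frac{16}j .$$

*Proof.* The operator $TT^*=\mathbb E\,F\otimes F$ has $j$ eigenvalues at least $s$. Projecting onto their eigenvectors and whitening gives a linear map $S$ into $\mathbb R^j$ with $\|S\|^2\le1/s$, such that $\psi=SF(w)$ satisfies $\mathbb E\psi\psi^\top=I$.

For $Y=m^{-1/2}\sum_ra_rSF(w_r)$, we have $\mathbb E\|Y\|^2=j$ and

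$$\operatorname{Var}\|Y\|^2\le2j+\mathbb E\|\psi\|^4/m\le3j .$$

Hence $\|Y\|^2\ge j/2$ except with probability $12/j$. Let $u$ be a unit vector whose span contains $Sy_0$. Then $\langle Y,u\rangle^2\le j/4$ except with probability $4/j$. When both bounds hold, $\|Y-Sy_0\|^2\ge\|Y\|^2-\langle Y,u\rangle^2\ge j/4$. The claim follows from $\|S\|^2\le1/s$. □

### B.2 THE MAIN CONSTRUCTION

For $b\in L^2(\mu)$, define the field $(Jb)(w)=b(w)\,w$.

**Proposition B.1.** *Under Condition 1, there are constants $c_*,A_0>0$, depending only on $(d,\Lambda)$, with the following property. For $n\ge n_0$ and $\kappa>0$, there is a uniform law $\mu_n$ on at most $n$ vectors of the form in Eq. 3, with $\varepsilon=\varepsilon(d,\Lambda)$. Its atoms can be chosen to avoid any given countable set.*

*Let $\mu=\alpha\mu_n+\mu'+\mu''$, with $\alpha>0$, be a probability law on the ball of radius $\kappa$. Suppose that $\mu'$ is supported on at most $c_*n$ points, that $\mu''$ has mass at most $\alpha^2n^{-A_0}$, and that neither charges the atoms of $\mu_n$. Then, with probability at least $1-C/n$ over $X$, there is a subspace of $L^2(\mu)$ of dimension at least $c_*n$ on which*

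$$\int\langle QJb,z_x\rangle^2d\nu(x)\ge c_*\alpha\kappa^2n^{-1-1/D}\|b\|^2,\qquad\|PJb\|^2\ge c_*\kappa^2\|b\|^2. \tag{8}$$

*Proof.* Take $c_0$ from Lemma 4, set $\delta=c_0/8$, and take the corresponding $q$. Let $M=\lfloor qn/(4\Lambda D)\rfloor$. Choose the constant $\varepsilon$ so small that

$$n\,\nu\{0<|x^{(1)}|\le\varepsilon\}\le\delta M/2 .$$

This is possible because the probability on the left is at most $C\varepsilon$. Fix distinct points $g_r$ satisfying Lemma 4, and define $\mu_n$ by Eq. 3. The admissible choices have positive Lebesgue measure, so any countable set can be avoided.

Let $\mathcal B_0$ consist of the functions $b$ supported on $\{\bar w_r:r\in I\}$ whose values $b_r$ sum to zero. Then $\dim\mathcal B_0\ge c_0M$ and $\|b\|^2=(\alpha/M)\sum_rb_r^2$. Split $Jb=\theta_1+\theta_2$, where

$$\theta_1(\bar w_r)=\tfrac\kappa2b_r\,(1,0),\qquad\theta_2(\bar w_r)=-\tfrac{\kappa\varepsilon}2b_r\,(0,g_r),$$

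and both fields vanish elsewhere. We show that, after a few linear constraints on $b$, the projection $Q$ preserves $\theta_1$ and almost removes $\theta_2$.

*Step 1: $\theta_1$ is preserved.* We have

$$\langle\theta_1,z_x\rangle=\frac{\kappa\alpha}{2M}\,x^{(1)}\sum_rb_r\mathbb 1\{x^{(1)}\ge\varepsilon g_r\cdot\xi\}. \tag{9}$$

This vanishes if $x^{(1)}=0$. It also vanishes if $|x^{(1)}|>\varepsilon$, since then all indicators coincide. By Chernoff's bound, at most $\delta M$ training inputs fall in neither case, except with probability $\exp(-cn)$. So at most $\delta M$ linear constraints ensure that $Q\theta_1=\theta_1$.

*Step 2: the equator features span almost everything.* Reveal the inputs one at a time. Select an input if it lies on the equator and its vector $\phi_\xi$ is at distance at least $q/M$ from the span of those already selected. Stop when this span has codimension less than $\delta M$ in $(\mathbb R^D)^M$.

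Before stopping, each input is selected with conditional probability at least $q/(2\Lambda)$, by Lemma 4(ii). At most $MD$ selections are possible, while $nq/(2\Lambda)\ge2MD$. By Chernoff's bound, the process stops except with probability $\exp(-cn)$.

Consider the matrix whose columns are the $k\le MD$ selected vectors. The product of its singular values equals the product of the successive distances, so it is at least $(q/M)^k$. Each singular value is at most $\sqrt{kM}\le M\sqrt D$. Put $A_1=3D/\delta$, and let $j$ be the number of singular values below $M^{-A_1}$. For large $n$,

$$M^{A_1j}\le(M^2\sqrt D/q)^k\le M^{3MD},$$

and hence $j\le\delta M$.

The remaining left singular vectors span a subspace $E$ of codimension at most $2\delta M$. Every $\theta\in E$ can be written as $\sum_it_i\phi_{\xi_i}$, summed over the selected inputs. The coefficient vector $\mathbf t$ depends linearly on $\theta$ and satisfies $\|\mathbf t\|\le M^{A_1}|\theta|$.

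*Step 3: $\theta_2$ is almost removed.* Regard $\theta_2$ as an element of $(\mathbb R^D)^M$, and require $\theta_2\in E$. This imposes at most $2\delta M$ constraints on $b$. With the corresponding $\mathbf t$, also require $\sum_it_iz_{x_i}$ to vanish on the support of $\mu'$. For small $c_*$, this adds at most $dc_*n\le\delta M$ constraints.

The field $\sum_it_iz_{x_i}$ now agrees with $\theta_2$ on the atoms of $\mu_n$ and $\mu'$. Elsewhere its pointwise norm is at most $\sqrt n\|\mathbf t\|$. Take $A_0=2A_1+4$. Using $|\theta_2|^2=(M/\alpha)\|\theta_2\|^2$ and $M\le n$, we get

$$\|Q\theta_2\|^2\le\alpha^2n^{-A_0}\cdot nM^{2A_1}\cdot\frac M\alpha\|\theta_2\|^2\le\frac\alpha{n^2}\|\theta_2\|^2. \tag{10}$$

*Step 4: conclusion.* The constraints leave a subspace of dimension at least $c_0M-4\delta M=c_0M/2$. On this subspace, $QJb=\theta_1+Q\theta_2$. Eq. 9, Lemma 5 with $h=M^{-1/D}$, and $\nu\ge\tau/(2\Lambda)$ give

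$$\int\langle\theta_1,z_x\rangle^2d\nu\ge c\,\alpha\kappa^2n^{-1-1/D}\|b\|^2 .$$

By Eq. 10, $\langle Q\theta_2,z_x\rangle^2\le\alpha\kappa^2n^{-2}\|b\|^2$. Since $1+1/D<2$, the triangle inequality yields the first bound in Eq. 8 for large $n$.

For the second bound, $PJb=\theta_2-Q\theta_2$ and $\|\theta_2\|\ge\kappa\varepsilon\|b\|/4$. Eq. 10 then gives $\|PJb\|\ge\kappa\varepsilon\|b\|/8$. Decreasing $c_*$ if necessary completes the proof. □

**Lemma 7.** *Let $\mu$ be as in Proposition B.1. Fix a training set for which its conclusion holds and $\lambda>0$. If $m\ge Cn^3/(\alpha\lambda)$, then for every $f^*\in L^2(\nu)$, with probability at least $1-C/n$ over the initialization,*

$$\|\hat f-f^*\|_\nu^2\ge\tfrac14c_*^2\alpha\kappa^2n^{-1/D},\qquad\|\mathbf H^{-1/2}(\mathbf y-\mathbf u(0))\|^2\ge\tfrac14c_*^2\kappa^2n .$$

*Proof.* We apply Lemma 6 twice.

First, let $F(w)\in L^2(\nu)$ be the function $x\mapsto w\cdot(Qz_x)(w)$, and let $y_0=f^*-\mathbf p^\top\mathbf y$. By Eq. 4, the random vector in Lemma 6 is $\hat f-f^*$. Here $(Tb)(x)=\langle QJb,z_x\rangle$.

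Second, let $F(w)=\mathbf H^{-1/2}(\sigma(w\cdot x_i))_{i\le n}$ and $y_0=\mathbf H^{-1/2}\mathbf y$. Here $Tb=\mathbf H^{-1/2}(\langle Jb,z_{x_i}\rangle)_{i\le n}$, so $\|Tb\|=\|PJb\|$.

In both cases $\|F\|\le2\kappa\sqrt{n/\lambda}$, and Eq. 8 supplies $j$ and $s$. □

### B.3 PROOF OF THEOREM 3.1

Take $\mu'=0$, and let $\mu''$ be uniform on the sphere of radius $\kappa$ with mass $n^{-A_0}/4$. Then $\alpha\ge1/2$, so Proposition B.1 applies.

Each atom of $\mu_n$ has norm at least $\kappa/2$, and its projection onto $\{x^{(1)}=0\}$ has norm at least $\kappa\varepsilon/4$. Condition 1 therefore gives $\pi(R)\le CR/\kappa\le CnR$.

Because $d\ge3$, every cap of radius $t$ has $\nu$-mass at most $Ct$. Hence $\min_{i\ne j}\|x_i\pm x_j\|\ge n^{-3}$ with probability at least $1-C/n$. For unit inputs with separation $t$ in this sense, the Gram matrix of a rotation-invariant law has smallest eigenvalue at least $ct/n^2$ (Oymak & Soltanolkotabi, 2019). Applying this to $\mu''$ gives $\lambda\ge cn^{-A_0-5}$.

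Take $R=m^{-1/4}$. By Markov's inequality and Eq. 6, with probability at least $1-2/n$,

$$\|\Delta(0)\|\le2n,\qquad\zeta\le Cn^2m^{-1/8}.$$

For a sufficiently large constant $A$ and all $m\ge n^A$, the hypotheses of Lemmas 1 and 7 now hold. Lemma 1 gives convergence, $\lambda_{\min}(\mathbf H(0))\ge n^{-A}$, and

$$\|f_\infty-\hat f\|_\nu\le n^{-3},\qquad\mathbf H(0)^{-1}\succeq\tfrac12\mathbf H^{-1}.$$

Since $\kappa n^{-1/(2D)}\ge n^{-5/4}$, both lower bounds follow from Lemma 7. □

### B.4 PROOF OF THEOREM 3.2

Take $\kappa=1$ and a dense sequence $v_0,v_1,\dots$ in $S^{d-1}$ that avoids the poles $(\pm1,0)$. Set $\alpha_1=1/8$. Given $\alpha_k$ and the earlier choices, take $n_k\ge n_0$ larger than all previous sample sizes, and so large that:

- $\gamma_{n_k}\le c_*^2\alpha_k/16$;
- the points $v_0,\dots,v_k$ and the atoms of $\mu_{n_1},\dots,\mu_{n_{k-1}}$ number at most $c_*n_k$.

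Choose $\mu_{n_k}$ to avoid all the $v_j$ and all earlier atoms, and set $\alpha_{k+1}=\alpha_k^2n_k^{-A_0}/4$. Define

$$\mu=\sum_{k\ge1}\alpha_k(\mu_{n_k}+\delta_{v_k})+\Big(1-2\sum_{k\ge1}\alpha_k\Big)\delta_{v_0}.$$

The terms with index greater than $k$ have total mass at most $4\alpha_{k+1}=\alpha_k^2n_k^{-A_0}$. So Proposition B.1 applies at $n=n_k$ with $\alpha=\alpha_k$.

No atom lies on the polar axis, so $\pi(0)=0$. To see that $\lambda>0$ almost surely, suppose that $\sum_it_iz_{x_i}=0$ in $\mathcal H$. This field is constant on each open cell cut out by the hyperplanes $x_i^\perp$, and every cell contains some $v_j$. It therefore vanishes on every cell. Almost surely no two inputs are parallel, so its jump across $x_i^\perp$ is $t_ix_i$. Hence $\mathbf t=0$.

For $n=n_k$, choose $\lambda_*>0$ with $\mathbb P(\lambda<\lambda_*)\le1/n$. For all sufficiently large $m$, Lemma 7 and Lemma 1 with $R=m^{-1/4}$ apply with probability at least $1-C/n$. They give

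$$\|f_\infty-f^*\|_\nu^2\ge c_*^2\alpha_kn^{-1/D}/16\ge\gamma_nn^{-1/D},\qquad\mathrm{CMD}^2\ge c_*^2/8 .$$

□

### B.5 PROOF OF COROLLARY 3.1

The upper bound is Theorem 2.1. For the lower bound, take $\nu=\nu^*$ and the law from Section B.3 with $\kappa=1$. Lemma 7, with zero labels, zero target, and large $m$, gives $\mathcal I_n\ge cn^{-1/D}$. Multiplying all weights by $\kappa$ leaves $K$ unchanged and multiplies $\mathcal I_n$ by $\kappa^2$. This proves the first statement.

The zero target is admissible in the second statement, and $B^2\log(n+1)/n=o(n^{-1/2})$. The uniform guarantee is therefore equivalent to $\kappa_n^2n^{-1/D}=O(n^{-1/2})$, which is the stated condition. □
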